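# ENSEMBLE++ WITH AN ARBITRARY ISOTROPIC INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble++ explores by acting greedily on a random linear combination of $M$ incrementally trained models. In linear contextual bandits, its known regret bound is proportional to a ratio $\rho/p$ of concentration and anti-concentration constants of the weight vector, called the index. On compact action sets this ratio grows with $M$. It has order $M^{3/2}$ when the index selects one model, and no value was given for sparse indices. For every isotropic index satisfying a fourth-moment condition on its norm, we replace $\rho/p$ by

$$\sqrt{\min\Big\{d,\ \log K+\kappa_K^2\,\frac{d\log T}{M}\Big\}}.$$

Here $K$ bounds the number of actions per round, and $\kappa_K^2$ is the part of the index's second moment explained by $K$-means clustering. Every such index therefore gives regret $O(d^{3/2}\sqrt T\log T)$ for every $M\gtrsim d\log T$, with Gaussian, Rademacher or spherical perturbations. This extends and sharpens the analysis of Janz, Akhavan and Szepesvári (2026), and proves their conjecture on non-Gaussian perturbations in the form their regret bound uses. For indices of fixed norm that are invariant under signed permutations, we prove a lower bound that matches up to $O(\sqrt{\log T})$, and up to a constant on compact action sets.

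## 1 INTRODUCTION

Thompson sampling (TS) needs a new posterior sample for each decision. Ensemble methods avoid this by storing several models and updating each with perturbed data (Lu & Van Roy, 2017). Ensemble++ (Li et al., 2025) combines its $M$ models through a random index $\zeta\sim P_\zeta$ in $\mathbb R^M$. For $M\gtrsim d\log T$, the main theorem of Li et al. gives

$$R(T)\lesssim\frac{\rho(P_\zeta)}{p(P_\zeta)}\,\beta\sqrt{Td\log T},\tag{1}$$

where $\beta\asymp\sqrt{d\log T}$ is the confidence radius used in their proof. This bound and its successors leave three gaps.

- **Growth with the ensemble.** On compact action sets, (1) deteriorates as $M$ increases. Li et al. point out that their experiments do not behave this way.
- **Indices that use few models.** For the coordinate index, (1) gives $(d\log T)^{5/2}\sqrt T$ at best. Sparse indices are left unresolved.
- **Non-Gaussian perturbations.** Janz et al. (2026) obtain $(d\log T)^{3/2}\sqrt T$ when one model is selected. Their proof needs Gaussian perturbations, and they leave other laws as a conjecture.

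We close these gaps without changing the update rule or the order of the ensemble size.

**Contributions.**

1. **An inequality for adaptively trained ensembles.** Lemma 2 bounds the mean ensemble perturbation under every reweighting of the index. It implies a constant probability of optimism, however small $p(P_\zeta)$ is.
2. **A stronger regret bound.** Theorem 1 removes $p(P_\zeta)$ from (1). The remaining distribution-dependent term is damped by $\sqrt{d\log T/M}$, and the whole coefficient is at most $\sqrt d$.
3. **A converse.** Theorem 2 shows that the $K$-means term is necessary for a class that contains the spherical, cube, coordinate and sparse indices.

**Organization of the Paper** Section 2 defines the algorithm, and Section 3 locates the loss in (1). Section 4 states the results, and Section 5 discusses their limits. Appendix A covers related work. The proofs are in Appendices B–E.

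## 2 BACKGROUND

We write $|\cdot|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $a\wedge b=\min\{a,b\}$ and $a_\pm=\max\{\pm a,0\}$.

**Linear Contextual Bandits** Fix a horizon $T\ge2$. In round $t$, the agent receives a nonempty compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$ with at most $K$ elements, where $2\le K\le\infty$. The set may depend on the unknown parameter $\theta^*$ and on the whole past, including the ensemble. The agent plays $X_t\in\mathcal A_t$ and observes $Y_t=\langle X_t,\theta^*\rangle+\varepsilon_t$. Its regret is

$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-X_t,\theta^*\rangle .$$

**Linear Ensemble++** Fix $\lambda\ge1$. Set $V_0=\lambda I$, $\mu_0=0$ and $\mathbf A_0=\lambda^{-1/2}\mathbf Z_0$. The rows of $\mathbf Z_0\in\mathbb R^{d\times M}$ are independent draws from a perturbation law $P_{\mathbf z}$. In round $t$, the agent draws a fresh index $\zeta_t\sim P_\zeta$ and plays

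$$X_t\in\arg\max_{x\in\mathcal A_t}\langle x,\mu_{t-1}+\gamma\mathbf A_{t-1}\zeta_t\rangle,$$

breaking ties by a fixed measurable rule. It then draws a fresh $\mathbf z_t\sim P_{\mathbf z}$ and updates

$$V_t=V_{t-1}+X_tX_t^\top,\qquad V_t\mu_t=V_{t-1}\mu_{t-1}+X_tY_t,\qquad V_t\mathbf A_t=V_{t-1}\mathbf A_{t-1}+X_t\mathbf z_t^\top .$$

The proof of (1) also uses an inflation $\gamma$, of order $\beta$. We write $\Sigma_t=V_t^{-1}$ and call $\Gamma_t=V_t^{1/2}\mathbf A_t$ the whitened ensemble.

## 3 WORST-CASE DIRECTIONS AND SEQUENTIAL DEPENDENCY

**Worst-Case Directions** The random part of the score of action $x$ is $\gamma\langle\mathbf A_t^\top x,\zeta\rangle$. Covariance tracking controls the length of $\mathbf A_t^\top x$ but not its direction. The constants $\rho$ and $p$ must therefore cover every direction in $\mathbb R^M$. Along a basis vector, the coordinate index gives a positive perturbation with probability only $1/(2M)$.

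**Sequential Dependency** The vectors $\mathbf A_t^\top x$ fill only a $d$-dimensional subspace. A uniformly random subspace of small enough dimension contains no vector concentrated on a few coordinates (Kashin, 1977). Here the subspace is shaped by actions that depend on earlier perturbations, so that result does not apply. We need a substitute that allows such feedback and works for a general index.

## 4 THEORETICAL INSIGHT AND REGRET ANALYSIS

**Assumption 1 (Rewards).** We have $|\theta^*|\le S$. Given the past, $\mathcal A_t$ and $\zeta_t$, the noise satisfies $\mathbb Ee^{u\varepsilon_t}\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Assumption 2 (Perturbations).** For some $\sigma\ge1$, all $v\in\mathbb R^M$ and all $|u|\le M/\sigma^2$,

$$\mathbb Ee^{\langle v,\mathbf z\rangle}\le e^{\sigma^2|v|^2/(2M)},\qquad \mathbb Ee^{u(|\mathbf z|^2-1)}\le e^{\sigma^4u^2/M}.$$

The unit-norm perturbations of Li et al. satisfy this with $\sigma=1$. It also holds whenever $\sqrt M\mathbf z$ has independent, centered, unit-variance sub-Gaussian entries. Their squares are sub-exponential, so $\sigma$ depends only on the sub-Gaussian constant (Vershynin, 2018, Section 2.7).

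**Assumption 3 (Index).** We have $\mathbb E\zeta\zeta^\top=I_M$ and $\mathbb E|\zeta|^4\le LM^2$.

The index need not be centered or symmetric. Every law in Table 1 below satisfies Assumption 3 with $L\le3$. Some condition beyond isotropy is needed, since an isotropic index can vanish with probability arbitrarily close to one.

Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $L$. For $\delta\in(0,1)$, put

$$H=d\log(2+T)+\log(1/\delta),\qquad \beta=\sqrt\lambda S+\sqrt{2H}.$$

**Definition 1 ($K$-means coefficient).** For a random vector $U=U(\zeta)$, let

$$\kappa_K(U)^2=\sup_J\ \mathbb E\big|\mathbb E[U\mid J]\big|^2,$$

where $J=J(\zeta)$ ranges over measurable maps with at most $K$ values. Set $\kappa_\infty(U)^2=\mathbb E|U|^2$ and $\kappa_K=\kappa_K(\zeta)$.

If a vector $x=x(\zeta)$ takes at most $K$ values, conditioning on $x$ and applying Cauchy–Schwarz gives

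$$\mathbb E\langle x,U\rangle\le\kappa_K(U)\,(\mathbb E|x|^2)^{1/2}.\tag{2}$$

### 4.1 Key Lemma: Reweighting the Index

We first extend the covariance tracking lemma of Li et al. to Assumption 2.

**Lemma 1 (Covariance tracking).** Under Assumption 2, if $M\ge CH$, then with probability at least $1-\delta$,

$$\tfrac12I\preceq\Gamma_t\Gamma_t^\top\preceq\tfrac32I\qquad\text{for all }0\le t\le T.$$

In the next two statements, $\mathbb E$ and $\mathbb P$ refer to a fresh index $\zeta$, with $\Gamma_t$ held fixed.

**Lemma 2 (Reweighting inequality).** Suppose Assumption 2 holds and $\mathbb E\zeta\zeta^\top=I_M$. With probability at least $1-\delta$, the following hold for all $0\le t\le T$ and all functions $f=f(\zeta)\ge0$ with $\mathbb Ef^2=1$:

$$\big|\Gamma_t\,\mathbb E[f\zeta]\big|^2\le16\sigma^2m^2\log\frac2{m^2}+\frac{8\sigma^2H}M\big|\mathbb E[f\zeta]\big|^2,\qquad m=\frac{\mathbb E[f|\zeta|]}{\sqrt M},\tag{3}$$

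and $|\Gamma_t\mathbb E\zeta|^2\le4\sigma^2H/M$. The first term in (3) is read as zero when $m=0$.

**Proposition 1 (Concentration and optimism).** Let Assumptions 2 and 3 hold, let $M\ge CH$, and put $c_0=2^{-17}\sigma^{-4}L^{-1/2}$. On the events of Lemmas 1 and 2, the following hold for every $0\le t\le T$.

(a) We have $\kappa_K(\Gamma_t\zeta)\le7\sigma\Lambda$, where

$$\Lambda^2=d\wedge\Big(\log K+\frac HM\kappa_K^2\Big).\tag{4}$$

(b) For every unit vector $y\in\mathbb R^d$, the variable $W=\langle y,\Gamma_t\zeta\rangle$ satisfies

$$\mathbb EW_+\ge c_0,\qquad|\mathbb EW|\le c_0/2,\qquad\mathbb P(W\ge c_0/2)\ge c_0^2/6.$$

**Significance** The weight $f$ in Lemma 2 may be chosen after seeing the ensemble. Taking it proportional to the indicator that a given action is played yields (a). Taking it proportional to $W_+$ shows that rare indices cannot carry all of the variance, which yields (b).

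**Technical Innovation** For a fixed $v\in\mathbb R^M$, a standard self-normalized martingale controls $|\Gamma_tv|$. The vector $\mathbb E[f\zeta]$ is not fixed, so we write it as the mean of an average of $n$ sampled indices. Changing the law of those samples costs $n$ times a relative entropy. Balancing this cost against the sampling variance gives (3). The argument uses only the first bound in Assumption 2.

### 4.2 Regret Bound for Linear Ensemble++

**Theorem 1 (Regret for every isotropic index).** Let Assumptions 1–3 hold, with $M\ge CH$ and $\gamma\ge4\beta/c_0$. With probability at least $1-5\delta$,

$$R(T)\le30\sigma\,\gamma\,\Lambda\sqrt{HT}.$$

In particular, for $\gamma=4\beta/c_0$ and constant $\lambda,S,\delta$,

$$R(T)=O\left(\sqrt{d\wedge\Big(\log K+\kappa_K^2\,\frac{d\log T}M\Big)}\;d\sqrt T\log T\right).$$

**Index Reference Distributions** Table 1 compares $\Lambda$ with the coefficient in (1). The coordinate index is uniform on $\{\pm\sqrt Me_j\}$. The one-hot index is uniform on $\{\sqrt Me_j\}$ and gives ordinary ensemble sampling. The $s$-sparse index has entries $\pm\sqrt{M/s}$, with independent uniform signs, on a uniformly chosen set of $s$ coordinates.

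*Table 1: Regret coefficients, up to constants and for constant $\delta$. The last column is derived in Appendix E.*

| Index | $\rho/p$ in Li et al. | Upper bound on $\Lambda$ |
|---|---|---|
| Gaussian | $\sqrt{(M\log M)\wedge\log K}$ | $\sqrt{d\wedge\log K}$ |
| Sphere, cube | $\sqrt{M\wedge\log K}$ | $\sqrt{d\wedge\log K}$ |
| Coordinate | $M^{3/2}$ | $\sqrt{d\wedge(\log K+KH/M)}$ |
| One-hot | not treated | $\sqrt{d\wedge(\log K+KH/M)}$ |
| $s$-sparse | left open | $\sqrt{d\wedge\big(\log K+\min\{KH/M,\ (H/s)\log K\}\big)}$ |

**Implications** No entry in the last column increases with $M$. On compact sets, every index attains the rate that Li et al. list for exact TS. On finite sets, combining $s\gtrsim d\log T$ models gives the same bound as a Gaussian index, whatever the size of the ensemble. Table 2 compares the compact case with earlier work.

*Table 2: Regret on compact action sets with $M\asymp d\log T$ and perturbations that are never redrawn.*

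| Analysis | Index | Perturbations | Regret |
|---|---|---|---|
| Janz et al. (2024) | coordinate | bounded | $(d\log T)^{5/2}\sqrt T$ |
| Li et al. (2025) | coordinate | unit-norm sub-Gaussian | $(d\log T)^{5/2}\sqrt T$ |
| Li et al. (2025) | sphere, cube | unit-norm sub-Gaussian | $(d\log T)^{3/2}\sqrt T$ |
| Janz et al. (2026) | one-hot | Gaussian | $(d\log T)^{3/2}\sqrt T$ |
| **Theorem 1** | any under Assumption 3 | any under Assumption 2 | $d^{3/2}\sqrt T\log T$ |

**Remark 1 (The exceedance conjecture).** Let $S_t^j$ be column $j$ of $\sqrt MV_t\mathbf A_t$. For the one-hot index and $M\ge CH$, Proposition 1(b) says that with probability at least $1-2\delta$,

$$\min_{0\le t\le T}\ \inf_{u\ne0}\ \frac1M\sum_{j=1}^M\mathbf 1\Big\{\langle u,S_t^j\rangle\ge\frac{c_0}2\|u\|_{V_t}\Big\}\ge\frac{c_0^2}6.$$

Up to constants, this is the exceedance bound behind the regret theorem of Janz et al. (2026). They prove it for Gaussian perturbations and conjecture an analogue for other laws, naming the Rademacher law. It now holds for every centered, unit-variance sub-Gaussian law of the entries.

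### 4.3 Lower Bound for Linear Ensemble++

Put $\Lambda_-^2=d\wedge(\log K+\kappa_K^2\,d/M)$.

**Theorem 2 (Necessity of the $K$-means coefficient).** Let Assumption 2 hold. Suppose that $|\zeta|=\sqrt M$ and that $P_\zeta$ is invariant under permutations and sign changes of coordinates. Let $\lambda=S=1$, $d\ge8$, $3\le K<\infty$ and $Cd\log T\le M\le cT^{1/4}$.

For every $\gamma\ge0$, there is an environment satisfying Assumption 1, with at most $K$ actions per round, in which

$$R(T)\ge c\,\bar\gamma\,\Lambda_-\sqrt{Td\log T}$$

with probability at least $1/2$. Here $\bar\gamma$ is the point of $[\sqrt{d/\log T},\sqrt{d\log T}]$ nearest to $\gamma$.

**Remark 2 (Sharpness).** For constant $\delta$ and $\gamma=4\beta/c_0$, the two theorems differ by a factor of order $\Lambda/\Lambda_-=O(\sqrt{\log T})$. This factor is constant when $K\ge2^d$, and hence for compact sets. It is also constant for the sphere and cube indices at every $K$. No other choice of $\gamma$ improves the worst case by more than logarithmic factors.

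## 5 CONCLUSION AND FUTURE WORK

An ensemble of size $d\log T$ supplies the anti-concentration that (1) required of the index. The index matters on finite action sets, where its effect is measured by how well $K$ clusters describe it.

**Future Directions** A gap of $\sqrt{\log T}$ remains when the $K$-means term dominates. The environment in Theorem 2 inspects the ensemble, so the theorem does not apply to action sets fixed in advance. Our constants are not optimized, and we do not treat learned features.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
- J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Annals of Statistics, 2011.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
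- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
- H. Lee, M. Oh. Improved regret of linear ensemble sampling. NeurIPS, 2024.
- Y. Li, J. Xu, B. Wang, Z.-Q. Luo. Scalable exploration via Ensemble++. NeurIPS, 2025; arXiv:2407.13195, and the earlier manuscript of the same title.
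- X. Lu, B. Van Roy. Ensemble sampling. NeurIPS, 2017.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields, 2016.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- C. Qin, Z. Wen, X. Lu, B. Van Roy. An analysis of ensemble sampling. NeurIPS, 2022.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# APPENDIX

## A ADDITIONAL RELATED WORK

Qin et al. (2022) bound the Bayesian regret of ensemble sampling with an ensemble that grows linearly in $T$. Janz et al. (2024) give the first frequentist bound with $M\asymp d\log T$. Lee & Oh (2024) reach $\tilde O(d^{3/2}\sqrt T)$ on a fixed set of $K$ actions with $M\gtrsim K\log T$. The closest results to ours are those of Li et al. (2025) and Janz et al. (2026). The latter embed Gaussian perturbations in independent Brownian motions.

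Hwang & Oh (2026) redraw a Gaussian ensemble whenever the design matrix changes substantially. Their algorithm needs only $O(d\log d+d\log\log T)$ models, and it attains $\tilde O(d\sqrt{T\log K})$ on oblivious finite action sets. We study the original update, which never redraws.

Other algorithms have smaller regret than inflated TS. Examples are optimism (Abbasi-Yadkori et al., 2011), methods for few actions (Foster & Rakhlin, 2020; Jin, 2026), and staged sampling on a fixed action set (Gopalan, 2026). Theorem 2 concerns Ensemble++ only.

Our proofs use several existing ideas.

- Lemma 1 and its covering argument follow Li et al. (2025).
- Lemma 2 combines the method of mixtures (Abbasi-Yadkori et al., 2011), Maurey's sampling argument (Pisier, 1981), and the PAC-Bayesian treatment of random matrices (Audibert & Catoni, 2011; Oliveira, 2016).
- The entropy bounds on a selected mean are in the spirit of Russo & Zou (2016).
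- Lemma 3 uses the support-function view of Abeille & Lazaric (2017). Gopalan (2026) also exploits the nonnegative gain from maximizing a sampled objective.
- Appendix D.1 adapts an idea of Hamidi & Bayati (2020).

## B TECHNICAL DETAILS FOR THE KEY LEMMA

We treat the prior as rounds $s=1-d,\dots,0$, with actions $X_s=\sqrt\lambda e_{s+d}$ and perturbations given by the rows of $\mathbf Z_0$. Sums over $s\le t$ include these rounds. For $t\ge0$,

$$V_t=\sum_{s\le t}X_sX_s^\top,\qquad\mathbf B_t:=V_t\mathbf A_t=\sum_{s\le t}X_s\mathbf z_s^\top,\qquad\Gamma_t=V_t^{-1/2}\mathbf B_t.$$

Each $X_s$ is determined before $\mathbf z_s$ is drawn. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$.

### B.1 Proof of Lemma 1

**One direction.** Fix a unit vector $a\in\mathbb R^d$, and put

$$x_s=\langle a,X_s\rangle,\qquad u_t=\sum_{s\le t}x_s\mathbf z_s,\qquad v_t=\sum_{s\le t}x_s^2,\qquad N_t=|u_t|^2-v_t.$$

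Then

$$N_s-N_{s-1}=2x_s\langle u_{s-1},\mathbf z_s\rangle+x_s^2(|\mathbf z_s|^2-1).$$

Fix $\nu>0$. Call step $s$ active if $v_s\le\nu$ and $|N_r|\le\nu/8$ for all $r<s$. This is known before $\mathbf z_s$ is drawn. At an active step, $|u_{s-1}|^2\le2\nu$ and $x_s^2\le\nu$.

Let $\eta=M/(160\sigma^4\nu)$. At an active step, Cauchy–Schwarz and Assumption 2 bound the conditional expectation of $e^{\pm\eta(N_s-N_{s-1})}$ by

$$\exp\Big(\frac{4\sigma^2\eta^2x_s^2|u_{s-1}|^2+2\sigma^4\eta^2x_s^4}M\Big)\le\exp\Big(\frac{10\sigma^4\eta^2\nu x_s^2}M\Big).$$

The active values $x_s^2$ sum to at most $\nu$. Ville's inequality, applied to the active increments, gives

$$\mathbb P\big(\exists t:\ v_t\le\nu,\ |N_t|>\nu/8\big)\le2\exp\Big(-\frac{\eta\nu}8+\frac{10\sigma^4\eta^2\nu^2}M\Big)=2e^{-M/(2560\sigma^4)}.$$

Take a union bound over $\nu=2^j\lambda$ for $0\le j\le T$. For each $0\le t\le T$, one of these levels lies in $[v_t,2v_t)$. Hence $|N_t|\le v_t/4$ for all such $t$, except with probability $2(T+1)e^{-M/(2560\sigma^4)}$.

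**All directions.** Apply this to a net of the unit sphere with radius $1/(8\sqrt{1+T})$ and at most $(17\sqrt{1+T})^d$ points. For $M\ge CH$, the total failure probability is at most $\delta$.

Since $\lambda I\preceq V_t\preceq\lambda(1+T)I$, the map $a\mapsto y=V_t^{1/2}a/|V_t^{1/2}a|$ sends the sphere onto itself and is $2\sqrt{1+T}$-Lipschitz. The image of the net is therefore a $1/4$-net. On this image,

$$|y^\top(\Gamma_t\Gamma_t^\top-I)y|=|N_t|/v_t\le1/4.$$

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. This proves the lemma. ∎

### B.2 Proof of Lemma 2

**Step 1: a martingale for each fixed vector.** For $v\in\mathbb R^M\setminus\{0\}$, let

$$\Phi_t(v)=\frac M{4\sigma^2}\frac{|\Gamma_tv|^2}{|v|^2},$$

and set $\Phi_t(0)=0$. The variables $\xi_s=\sqrt M\langle\mathbf z_s,v\rangle/(\sigma|v|)$ are conditionally 1-sub-Gaussian. So for each $y\in\mathbb R^d$,

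$$\exp\Big(\sum_{s\le t}\big[\langle y,X_s\rangle\xi_s-\tfrac12\langle y,X_s\rangle^2\big]\Big)$$

is a supermartingale started at one. Its average over $y\sim\mathcal N(0,\lambda^{-1}I)$ is another such supermartingale, which we call $Z_t(v)$. For $0\le t\le T$,

$$Z_t(v)=\det(I+V_t/\lambda)^{-1/2}\exp\Big(\frac{M\|\mathbf B_tv\|^2_{(V_t+\lambda I)^{-1}}}{2\sigma^2|v|^2}\Big)\ge(2+T)^{-d/2}e^{\Phi_t(v)}.$$

The inequality uses $V_t+\lambda I\preceq2V_t$. Set $Z_t(0)=1$.

**Step 2: one mixture over vectors.** Let $\varrho=|\zeta|/\sqrt M$. Since $\mathbb E\varrho^2=1$, the formula $d\tilde P=\varrho^2\,dP_\zeta$ defines a probability measure. On $\{\varrho>0\}$, put $\omega=\zeta/\varrho$, so that $|\omega|^2=M$.

Let $\Pi_n$ be the law of the average of $n$ independent copies of $\omega$ under $\tilde P$. Let $\Pi$ give weight $1/2$ to the point $\mathbb E\zeta$ and weight $2^{-n-1}$ to $\Pi_n$ for each $n\ge1$.

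The measure $\Pi$ is deterministic, so Ville's inequality applies to $\int Z_t\,d\Pi$. Since $T\ge2$, we have $\log2\le\frac d2\log(2+T)$. Thus, with probability at least $1-\delta$, for all $0\le t\le T$ and $n\ge1$,

$$\Phi_t(\mathbb E\zeta)\le H,\qquad\log\int e^{\Phi_t}d\Pi_n\le H+n\log2.\tag{5}$$

Isotropy gives $|\mathbb E\zeta|\le1$, so the claim about $\Gamma_t\mathbb E\zeta$ follows. The rest of the proof is deterministic on the event (5).

**Step 3: change of measure.** Fix $t$ and $f$. We may assume $\mathbb E[f\zeta]\ne0$, so that $0<m=\mathbb E[f\varrho]\le1$. Define the probability measure $dQ=(f\varrho/m)\,dP_\zeta$, and put

$$b=\mathbb E_Q\omega=\mathbb E[f\zeta]/m.$$

By Jensen's inequality,

$$\mathrm{KL}(Q\|\tilde P)=\mathbb E_Q\log\frac f{m\varrho}\le\log\frac{\mathbb Ef^2}{m^2}=\log\frac1{m^2}.$$

Choose $n=\lceil M/|b|^2\rceil$. Since $|b|^2\le M$, we have $n\le2M/|b|^2$. Let $v$ be the average of $n$ independent copies of $\omega$ under $Q$. Then

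$$\mathbb E_{Q^n}v=b,\qquad\mathbb E_{Q^n}|v|^2\le|b|^2+M/n\le2|b|^2.$$

The Donsker–Varadhan inequality states that $\mathbb E_{Q'}F\le\mathrm{KL}(Q'\|P')+\log\mathbb E_{P'}e^F$ for bounded measurable $F$. Applied to $Q^n$ and $\tilde P^n$, it combines with (5) to give

$$\mathbb E_{Q^n}\Phi_t(v)\le H+n\log(2/m^2).$$

Jensen's inequality and Cauchy–Schwarz now yield

$$|\Gamma_tb|^2\le\big(\mathbb E_{Q^n}|\Gamma_tv|\big)^2\le\frac{4\sigma^2}M\,\mathbb E_{Q^n}|v|^2\;\mathbb E_{Q^n}\Phi_t(v)\le\frac{8\sigma^2H}M|b|^2+16\sigma^2\log\frac2{m^2}.$$

Multiplying by $m^2$ proves (3). ∎

### B.3 Proof of Proposition 1

**(a)** Isotropy and Lemma 1 give $\kappa_K(\Gamma_t\zeta)^2\le\operatorname{tr}(\Gamma_t\Gamma_t^\top)\le3d/2$. This settles $K=\infty$.

For finite $K$, let $J$ have cells $B_k$ with probabilities $p_k>0$. Put $f_k=\mathbf 1_{B_k}/\sqrt{p_k}$ and $m_k=\mathbb E[f_k\varrho]$. Then

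$$\mathbb E|\mathbb E[\Gamma_t\zeta\mid J]|^2=\sum_k|\Gamma_t\mathbb E[f_k\zeta]|^2,\qquad\sum_k|\mathbb E[f_k\zeta]|^2\le\kappa_K^2.$$

Cauchy–Schwarz gives $m_k^2\le\mathbb E[\varrho^2\mathbf 1_{B_k}]$, so $\sum_km_k^2\le1$. Complete $(m_k^2)$ to a probability vector with at most $K+1$ entries. Its entropy is at most $\log(K+1)$, and hence

$$\sum_km_k^2\log(2/m_k^2)\le\log(2K+2)\le3\log K.$$

Summing (3) over $k$ gives

$$\kappa_K(\Gamma_t\zeta)^2\le48\sigma^2\log K+8\sigma^2(H/M)\kappa_K^2.$$

The two bounds together prove (a).

**(b)** Take $M\ge16\sigma^2H/c_0^2$. Lemma 2 then gives $|\mathbb EW|\le c_0/2$, and Lemma 1 gives $1/2\le\mathbb EW^2\le3/2$.

At least one of $\mathbb EW_+^2$ and $\mathbb EW_-^2$ is at least $1/4$. Suppose first that $q^2:=\mathbb EW_+^2\ge1/4$, and take $f=W_+/q$. Then $q=\langle y,\Gamma_t\mathbb E[f\zeta]\rangle$, and isotropy gives $|\mathbb E[f\zeta]|\le1$. By (3) and $\log x\le\sqrt x$,

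$$\tfrac14\le16\sigma^2m^2\log(2/m^2)+\tfrac18\le16\sqrt2\,\sigma^2m+\tfrac18.$$

Thus $m^2\ge2^{-15}\sigma^{-4}$. Hölder's inequality gives

$$m\le\|f\|_{4/3}\|\varrho\|_4\le\|f\|_1^{1/2}\|f\|_2^{1/2}L^{1/4}.$$

Therefore $\mathbb EW_+=q\|f\|_1\ge m^2/(2\sqrt L)\ge2c_0$.

In the other case, the same argument for $-y$ gives $\mathbb EW_-\ge2c_0$. Then $\mathbb EW_+=\mathbb EW_-+\mathbb EW\ge c_0$.

Finally, the Paley–Zygmund inequality gives

$$\mathbb P(W\ge c_0/2)\ge\frac{(\mathbb EW_+)^2}{4\,\mathbb EW^2}\ge\frac{c_0^2}6.\qquad∎$$

## C TECHNICAL DETAILS IN REGRET ANALYSIS

Let $\mathbb E_t$ condition on everything before $\zeta_t$ is drawn, including $\mathcal A_t$. Let $r_t$ be the regret in round $t$.

### C.1 One-Round Bound

**Lemma 3.** Suppose $\Gamma_{t-1}$ satisfies the conclusions of Proposition 1, $\|\mu_{t-1}-\theta^*\|_{V_{t-1}}\le\beta$, and $\gamma\ge4\beta/c_0$. Then

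$$\mathbb E_tr_t\le14\sigma\gamma\Lambda\big(\mathbb E_t\|X_t\|^2_{\Sigma_{t-1}}\big)^{1/2}.$$

*Proof.* Drop the time indices. Let $x^*$ be an optimal action, and put

$$\bar x=\mathbb EX,\qquad\Delta=\mathbb Er=\langle x^*-\bar x,\theta^*\rangle,\qquad a=\|x^*-\bar x\|_\Sigma.$$

If $a=0$, then $\Delta=0$. Otherwise define

$$W=\langle\Sigma^{1/2}(x^*-\bar x)/a,\ \Gamma\zeta\rangle,\qquad h=\langle X-\bar x,\ \mu+\gamma\mathbf A\zeta\rangle.$$

The action $X$ maximizes the sampled score over the convex hull of $\mathcal A$, which contains both $\bar x$ and $x^*$. Hence

$$h\ge0,\qquad h\ge\Delta-\beta a+\gamma aW.$$

Since $\Delta\ge0$, these imply $h\ge\gamma aW_+-\beta a$. Add the last two lower bounds and take expectations. By Proposition 1(b),

$$2\,\mathbb Eh\ge\Delta+a\big[\gamma(\mathbb EW+\mathbb EW_+)-2\beta\big]\ge\Delta+a(\gamma c_0/2-2\beta)\ge\Delta.$$

Because $\mathbb E(X-\bar x)=0$, inequality (2) gives

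$$\mathbb Eh=\gamma\,\mathbb E\langle\Sigma^{1/2}(X-\bar x),\Gamma\zeta\rangle\le\gamma\,\kappa_K(\Gamma\zeta)\,(\mathbb E\|X\|_\Sigma^2)^{1/2}.$$

Proposition 1(a) completes the proof. ∎

### C.2 Proof of Theorem 1

For adapted variables $I_t\in[0,1]$, with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E_tI_t\le2\sum_{t=1}^TI_t+2\log(1/\delta).\tag{6}$$

Indeed, $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\big(\sum_{s=1}^t(\frac12\mathbb E_sI_s-I_s)\big)$ is a supermartingale, and Ville's inequality applies.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). First, under Assumption 1, with probability at least $1-\delta$ and for all $t\le T$,

$$\|\mu_t-\theta^*\|_{V_t}\le\sqrt\lambda S+\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}\le\beta.$$

Second, for $\lambda\ge1$ and $|X_t|\le1$,

$$\sum_{t=1}^T\|X_t\|^2_{\Sigma_{t-1}}\le2\log\det(V_T/\lambda)\le2d\log(1+T).$$

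By (6), the second result gives $\sum_t\mathbb E_t\|X_t\|^2_{\Sigma_{t-1}}\le4H$ with probability at least $1-\delta$. Since $0\le r_t\le2S$, the Azuma–Hoeffding inequality gives

$$R(T)\le\sum_t\mathbb E_tr_t+S\sqrt{2T\log(1/\delta)}$$

with probability at least $1-\delta$.

Intersect these three events with those of Lemmas 1 and 2. Lemma 3 and Cauchy–Schwarz yield

$$R(T)\le28\sigma\gamma\Lambda\sqrt{HT}+S\sqrt{2HT}\le30\sigma\gamma\Lambda\sqrt{HT}.$$

The last step uses $S\le\gamma$ and $\Lambda^2\ge\log2$. ∎

## D TECHNICAL DETAILS FOR THE LOWER BOUND

Take $\theta^*=e_1$. The hypotheses of Theorem 2 imply Assumption 3 with $L=1$.

### D.1 Small Inflation

Suppose $\gamma^2\le(d-1)/(32\sigma^2\log(2T))$. In the first $d-1$ rounds, offer the singletons $\{e_2\},\dots,\{e_d\}$, with independent Rademacher noise. The resulting estimate $\mu$ is orthogonal to $e_1$ and has norm $\sqrt{d-1}/2$.

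From then on, offer $\{0,x\}$ with $x=\frac12(e_1-\mu/|\mu|)$. The true value of $x$ is $1/2$, and its estimated value is $-\sqrt{d-1}/4$. Playing $0$ leaves $V$, $\mu$ and $\mathbf A$ unchanged.

The initial design is deterministic, and $x$ is independent of the perturbations. So, given $x$ and $\zeta_t$,

$$\langle x,\mathbf A_{d-1}\zeta_t\rangle=\sum_{s\le d-1}\langle\Sigma_{d-1}x,X_s\rangle\langle\mathbf z_s,\zeta_t\rangle$$

is sub-Gaussian with variance proxy $\sigma^2\|x\|^2_{\Sigma_{d-1}}\le\sigma^2$. The probability that $x$ is ever played is thus at most

$$T\exp\big(-(d-1)/(32\sigma^2\gamma^2)\big)\le1/2,$$

and it is zero if $\gamma=0$. If $x$ is never played, then $R(T)\ge(T-d)/2\ge c\,d^{3/2}\sqrt T$. This proves Theorem 2 in this case.

### D.2 Large Inflation

In the remaining case, $\gamma_0:=\gamma\wedge\sqrt{d\log T}\ge c\bar\gamma$. We use noiseless rewards, so that

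$$\langle\theta^*,\mu_t\rangle=1-\|\theta^*\|_{\Sigma_t}^2\le1.$$

Apply Lemmas 1 and 2 with $\delta=1/8$. The environment stops as soon as $\Gamma_{t-1}$ violates Lemma 1 or Proposition 1(b), or the budget in Step 3 is spent. After stopping, it offers $\{0\}$. We describe a round before it stops and drop the time indices.

**Step 1: a subspace with a large $K$-means coefficient.** Take orthonormal eigenvectors for the $\lceil d/2\rceil$ smallest eigenvalues of $V$. Let $F$ consist of the vectors $b$ in their span for which $V^{1/2}b$ is orthogonal to $\theta^*$ and $\mu$. Then $\dim F\ge d/2-2\ge d/4$.

Let $P_F$ be the orthogonal projection onto $F$, and put $G=P_F\Gamma$ and $U=G\zeta$. We claim that

$$\kappa:=\kappa_K(U)\ge c\Lambda_-=:\kappa_0.\tag{7}$$

Let a map $J$ have cell probabilities $p_k$ and conditional means $v_k$ of $\zeta$. For a signed permutation $\pi$, the map $J(\pi^{-1}\zeta)$ has the same probabilities and conditional means $\pi v_k$. Averaging over a uniform $\pi$ gives

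$$\kappa^2\ge\sum_kp_k\,\mathbb E_\pi|G\pi v_k|^2=\frac{\operatorname{tr}(GG^\top)}M\sum_kp_k|v_k|^2.$$

Since $\operatorname{tr}(GG^\top)\ge d/8$, we obtain $\kappa^2\ge d\kappa_K^2/(8M)$.

Next, Proposition 1(b) gives $\mathbb E|\langle y,U\rangle|\ge c_0$ for every unit $y\in F$. Averaging over $y$ gives $\mathbb E|U|\ge c_0\sqrt{\dim F}\ge c_0\sqrt d/2$. Let $K'=K\wedge2^d$, and let $g_1,\dots,g_{K'}$ be independent standard Gaussian vectors in $F$. Standard bounds on Gaussian maxima and (2) give

$$c\sqrt{\log K'}\;\mathbb E|U|\le\mathbb E\max_k\langle g_k,U\rangle\le\kappa\,\mathbb E\max_k|g_k|\le3\kappa\sqrt d.$$

Hence $\kappa^2\ge c(d\wedge\log K)$. The two bounds prove (7).

**Step 2: a symmetric set of centers.** Choose a map with at most $K$ cells whose conditional means $b_k$ of $U$ satisfy $\sum_kp_k|b_k|^2\ge\kappa^2/2$. Keep the $\lfloor(K-1)/2\rfloor\ge K/4$ largest terms, or all of them if there are fewer.

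Let $\mathcal B\subset F$ consist of $0$ and the kept vectors $\pm b_k$. It has at most $K$ elements. Each has squared norm at most $3M/2$, because $|U|^2\le3M/2$.

Let $\hat b(\zeta)$ be a shortest maximizer of $2\langle b,U\rangle-|b|^2$ over $\mathcal B$. Compare it with the rule that picks $b_k$ on each kept cell and $0$ elsewhere. By (2),

$$\kappa^2/8\le2\,\mathbb E\langle\hat b,U\rangle\le2\kappa\,(\mathbb E|\hat b|^2)^{1/2}.$$

So $\mathbb E|\hat b|^2\ge\kappa_0^2/256$. Since $\mathcal B=-\mathcal B$, the norm $|\hat b(\zeta)|$ is an even function of $\zeta$.

**Step 3: the action set.** Put $n=\frac18d\log T$ and $w^2=4096\,n/(T\kappa_0^2)$. Offer the actions

$$x_b=wV^{1/2}b-\frac{w\gamma_0}2|b|^2\theta^*,\qquad b\in\mathcal B.$$

The action $x_0=0$ is optimal. If $x_b$ is played in round $t$, set $I_t=w^2|b|^2$, so that

$$r_t=\frac{\gamma_0}{2w}I_t.\tag{8}$$

The budget is spent once $\sum_sI_s\ge n$. After stopping, set $I_t=0$.

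**Step 4: the actions lie in the unit ball.** We argue by induction on the round. Let $V'$ be the compression of $V$ to the orthogonal complement of $\theta^*$. Playing $x_b$ adds $x'x'^\top$ to $V'$, where $x'=wV^{1/2}b$. Moreover,

$$x'^\top V'^{-1}x'=\max_{y\perp\theta^*}\big(2\langle x',y\rangle-y^\top Vy\big)\le x'^\top V^{-1}x'=I_t.$$

So $\log\det V'\le n$ until the environment stops. Fischer's inequality gives

$$\det V\le\|\theta^*\|_V^2\det V'\le(1+T)e^n.$$

All eigenvalues of $V$ are at least one. The $\lceil d/2\rceil$-th smallest is therefore at most $((1+T)e^n)^{2/d}\le2\sqrt T$. Since $w^2\le CM/T$ and $\gamma_0^2\le M$,

$$|x_b|\le C\big(MT^{-1/4}+M^2T^{-1/2}\big),\qquad I_t\le CM^2/T.$$

Both are at most one when $M\le cT^{1/4}$ with $c$ small enough.

**Step 5: the budget is spent.** The sampled score of $x_b$ equals

$$\frac{w\gamma}2\big(2\langle b,U\rangle-\alpha|b|^2\big),\qquad\alpha=\frac{\gamma_0}\gamma\langle\theta^*,\mu+\gamma\mathbf A\zeta\rangle.$$

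If $\langle\theta^*,\mathbf A\zeta\rangle\le0$, then $\alpha\le1$, and every maximizer $b$ satisfies $|b|\ge|\hat b|$. For $\alpha=1$, this is the definition of $\hat b$. For $\alpha<1$, adding the two optimality inequalities gives $(1-\alpha)(|b|^2-|\hat b|^2)\ge0$.

The index is symmetric and $|\hat b|$ is even. In every round before stopping, it follows that

$$\mathbb E_tI_t\ge\tfrac12w^2\,\mathbb E|\hat b|^2\ge8n/T.$$

With probability at least $1/2$, the events of Lemmas 1 and 2 hold together with (6) at level $1/4$. Suppose that $\sum_{t\le T}I_t<n$ on this event. Then the environment never stops, and (6) gives $8n<2n+2\log4$. This is false because $n\ge\log2$.

Hence $\sum_{t\le T}I_t\ge n$, and (8) yields

$$R(T)\ge\frac{\gamma_0n}{2w}=\frac{\gamma_0\kappa_0\sqrt{nT}}{128}\ge c\,\bar\gamma\,\Lambda_-\sqrt{Td\log T}.\qquad∎$$

## E INDEX DISTRIBUTIONS: THE $K$-MEANS COEFFICIENT

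**Every isotropic index.** A cell $B$ of probability $p$ contributes $|\mathbb E[\mathbf 1_B\zeta]|^2/p\le1$, by Cauchy–Schwarz and isotropy. Also $\kappa_K^2\le\mathbb E|\zeta|^2$. Thus $\kappa_K^2\le K\wedge M$, which gives the coordinate and one-hot rows of Table 1.

**Gaussian, sphere and cube.** Suppose $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\tau^2|v|^2/2}$ for all $v$. For a cell with probability $p$ and conditional mean $b$, Jensen's inequality gives $e^{\langle v,b\rangle}\le e^{\tau^2|v|^2/2}/p$. Taking $v=b/\tau^2$ yields $|b|^2\le2\tau^2\log(1/p)$. Averaging over the cells gives

$$\kappa_K^2\le2\tau^2\log K.$$

The standard Gaussian law, the uniform law on the sphere of radius $\sqrt M$, and the uniform law on $\{\pm1\}^M$ all satisfy the hypothesis with $\tau=1$.

**Sparse.** Conditioning on the support shows that $\tau^2=M/s$ is admissible. Therefore

$$\kappa_K^2\le\min\{K,\ 2(M/s)\log K\}.$$

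Substituting these bounds into (4) completes Table 1.
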